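# Causal Effects from a Threshold Selection Game on a Network, Without Unconfoundedness or Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer effects in selection are usually treated as a source of confounding, to be removed under an unconfoundedness assumption. We show that they can replace that assumption. We suppose that take-up is the least equilibrium of a game in which units adopt once enough neighbors have, that thresholds have full support, and that unobservables are independent across units given the covariates and the network. A unit's threshold may depend arbitrarily on its potential outcomes. Every primitive may vary with network position, so no covariate is an instrument. The threshold distribution is nonparametrically identified for every unit that joins separate circles of friends, provided its component contains three such units. Suppose further that endogenous outcome peer effects are linear and nonnegative, that treatment spillovers act through the number of treated neighbors, and that a rank condition holds, for which we give primitive conditions. Then spillover effects on the treated are identified and unconfoundedness is testable. If spillovers are additively separable, treatment effects for compliers are also identified. Under uniform bounds, discrete covariates, invariance, and decaying interference, these parameters are consistently estimable from one network.

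**JEL codes:** C14, C31, C57

**Keywords:** causal inference, selection on unobservables, network interference, threshold models, reflection problem

# 1 Introduction

An observational study usually rests on one of two premises. Either the determinants of selection that matter for outcomes are observed, or some observed variable shifts selection without affecting outcomes. Network data strain both. Leung and Loupos (2024) point out that when units respond to their peers, both in taking up a treatment and in the outcomes that follow, the whole network and everyone's covariates become confounders. They adjust for this *network confounding* with graph neural networks. But if any feature of network position may affect outcomes, then none can serve as an instrument, not even the covariates of friends of friends (Bramoullé et al., 2009). The analysis then depends entirely on unconfoundedness, the independence of the unobservables in the two stages.

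That assumption is hard to defend when agents choose their treatment. A household with a promising business is more likely both to take a microfinance loan and to earn more afterwards. No function of the network and covariates need reveal this.

Peer effects in selection also create exogenous variation, since a household may borrow because a friend happened to want a loan. There are three obstacles to using it. First, the friend may have borrowed because the household did, which is the reflection problem (Manski, 1993). Second, the friend's loan may affect the household directly. Third, under network confounding each household has its own unknown propensity to borrow and its own susceptibility to peers. This paper shows how to overcome all three in a threshold model of take-up, without observing who moved first.

## 1.1 Contributions

We study a nonparametric version of the complete-information selection game in Leung and Loupos (2024), with strategic complements and least-equilibrium selection. Unobservables are independent across units. Within a unit, their dependence across the two stages is unrestricted.

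Our first result identifies the selection game. Call a unit a *broker* if, roughly, its friends fall into at least two separate circles. If thresholds have full support and a component contains three brokers, the threshold distribution of each of its brokers is globally identified (Theorem 1). The result uses no variation in covariates, no parametric family, no homogeneity across units, and no bound on the strength of peer effects. The proof first reduces the ambiguity to one scalar per broker. It then shows that these scalars have opposite signs for every pair of brokers, which is impossible for three unless they vanish.

Our main contribution is to identify causal effects. We allow a linear endogenous outcome peer effect with a nonnegative, unit-specific coefficient. With treatment spillovers otherwise unrestricted, we identify that coefficient and the effect of a broker's adoption on other units, holding their peers' outcomes fixed (Theorem 2). If spillovers act through the number of treated neighbors and a rank condition holds, we identify spillover effects on treated units by threshold, and unconfoundedness becomes testable. Under additive separability we also identify the average treatment effect for each type of complier (Theorem 3). As a consequence, in the leading example of Leung and Loupos (2024), a binary game followed by a linear-in-means model, all three effect coefficients are identified without unconfoundedness under these conditions.

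Finally, we show that under uniform bounds the parameters depend continuously on moments from a neighborhood of fixed radius. This yields consistency from one network when those moments can be learned (Theorem 4). We also give a more limited result for correlated unobservables (Theorem 5).

## 1.2 Related Literature

Existing work on endogenous treatments with strategic or interdependent take-up relies on excluded variables (Balat and Han, 2023; Hoshino and Yanagi, 2023; Vazquez-Bare, 2023) or on a parametric selection game (Lin and Vella, 2021). Egami and Tchetgen Tchetgen (2024) handle unmeasured network confounding with negative controls. Our complier effects are analogs of those in Imbens and Angrist (1994), and our separability condition resembles that of Brinch et al. (2017).

Point identification in complete-information games typically uses excluded covariates with large support (Tamer, 2003; Bajari et al., 2010). Volpe (2026) also uses a large-support covariate to identify a social interactions model nonparametrically. Graham and Pelican (2023) estimate parametric games under the equilibrium selection used here. For threshold models (Granovetter, 1978), Kagan et al. (2024) establish identification when seeds and adoption times are observed. Longini and Koopman (1982) estimate homogeneous transmission parameters from final outcomes. We know of no result that recovers unit-specific threshold distributions from final decisions alone, or that uses them to identify treatment effects.

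Two ideas in our proofs come from earlier work. The use of independent shocks to identify interactions appears in Graham (2008), de Paula and Tang (2012), and Rose (2017). Theorem 2(a) is a heterogeneous-coefficient result of that kind. The device of barring a unit from adopting is the cavity method (Karrer and Newman, 2010), and Lemma 1 is a relative of the Wald identity for epidemics in Ball (1986).

We set up the model in §2 and study identification in §3. Estimation is in §4 and correlated unobservables are in §5. The appendices contain the proofs.

The network $\mathbf A$ on $\mathcal N_n=\{1,\dots,n\}$ is undirected, without self-links. We write $N_i$ for the neighbors of $i$, $n_i=|N_i|$, $\mathcal N(i,r)$ for the units within path distance $r$ of $i$, and $\mathbf A_T$ for the subnetwork on $T$. For $\mathbf d\in\{0,1\}^n$, let $S_i(\mathbf d)=\sum_jA_{ij}d_j$. We identify sets with their indicator vectors. The row-normalized adjacency matrix is $\bar{\mathbf A}$, with zero rows for isolated units, and $\bar Y_i=(\bar{\mathbf A}\mathbf Y)_i$.

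# 2 Setup

The data are outcomes $\mathbf Y$, binary treatments $\mathbf D$, covariates $\mathbf X$, and the network $\mathbf A$. All probabilities are conditional on $(\mathbf X,\mathbf A)$. Unit $i$ has unobservables $\xi_i=(\varepsilon_i,\nu_i)$ of any dimension, and

$$D_i=\mathbf 1\{S_i(\mathbf D)\ge K_i\},\qquad K_i=k_i(\nu_i)\in\{0,\dots,n_i+1\},\tag{1}$$

$$Y_i=\beta_i\bar Y_i+G_i(\mathbf D,\varepsilon_i).\tag{2}$$

A *structure* consists of $k_i$, $\beta_i$, $G_i$, and the law of $\xi_i$ for every $i$. Each may depend on $(i,\mathbf X,\mathbf A)$ in any way. A parameter is *identified* if it takes the same value in all structures that satisfy the stated assumptions and generate the true law of $(\mathbf Y,\mathbf D)$ at the given $(\mathbf X,\mathbf A)$.

Any best response that is a nondecreasing function of the number of adopting neighbors has the form (1). Units with $K_i=0$ are always-takers, those with $K_i=n_i+1$ are never-takers, and the rest are compliers. Let

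$$f_i(k)=\mathbf P(K_i=k),\qquad q_i(s)=\mathbf P(K_i\le s),\qquad z_i(s)=1-q_i(s).$$

**Example 1** (Binary Game). Let $D_i=\mathbf 1\{a_i+b_iS_i(\mathbf D)/n_i+\nu_i>0\}$, where $a_i$ and $b_i>0$ are arbitrary functions of network position. If $\nu_i$ has a positive density on $\mathbb R$, then every $f_i(k)$ is positive.

**Example 2** (Linear-in-Means). Let $G_i(\mathbf d,\varepsilon_i)=c_i+\tau_id_i+g_iS_i(\mathbf d)/n_i+\varepsilon_i$.

**Example 3** (Diffusion). Let $\beta_i=0$, and let $G_i$ indicate later adoption as a function of initial adoptions in a large neighborhood of $i$, as in He and Song (2024).

**Assumption 1** (Independent Shocks). The vectors $\xi_1,\dots,\xi_n$ are independent.

We do not assume $\varepsilon_i\perp\nu_i$, so units may select on their own potential outcomes. Leung and Loupos (2024) also use independence across units, for their limit theory. It has more content here, because one unit's shocks reach another only through $\mathbf D$ and $\mathbf Y$. It rules out latent homophily that is not captured by $(\mathbf X,\mathbf A)$.

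**Assumption 2** (Selection). $\mathbf D$ is the least solution of (1), and $f_i(k)>0$ for all $i$ and $0\le k\le n_i+1$.

The least solution is the state reached when nobody is initially treated and units adopt, in any order, once their thresholds are met.

**Assumption 3** (Outcomes). For all $i$ and $\mathbf d$, we have $\beta_i\in[0,1)$, $\mathbf E[G_i(\mathbf d,\varepsilon_i)^2]<\infty$, and $\sigma_i^2=\mathrm{Var}(G_i(\mathbf 0,\varepsilon_i)\mid K_i>0)>0$.

The variance condition serves only to identify $\beta_i$. It can be dropped when $\beta_i$ is known, as in Example 3.

## 2.1 Estimands

For $R\subseteq\mathcal N_n$, let $\mathbf D^R$ be the least equilibrium when the units in $R$ are barred from adopting. For $i\notin R$, our first estimand is

$$\mathbf E\big[G_i(\mathbf D,\varepsilon_i)-G_i(\mathbf D^R,\varepsilon_i)\big].\tag{3}$$

This is the effect on $i$ of the adoptions in $R$, including all further adoptions that they trigger. Like the other estimands, it holds $\bar Y_i$ fixed. It is the total effect when $\beta_i=0$.

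To separate treatment effects from spillovers, we use a standard exposure mapping.

**Assumption 4** (Exposure). $G_i(\mathbf d,\varepsilon_i)=G_i(d_i,S_i(\mathbf d),\varepsilon_i)$ for all $i$.

Interference in the reduced form still has unlimited range through $\bar Y_i$. Define

$$\mu_i(d,s,k)=\mathbf E[G_i(d,s,\varepsilon_i)\mid K_i=k].$$

Differences in $s$ are spillover effects, and differences in $d$ are treatment effects.

**Assumption 5** (Separability). $\mu_i(d,s,k)=\alpha_i(d,k)+\gamma_i(s)$ for all $i$, with $\gamma_i(0)=0$.

The treatment effect at threshold $k$ is then $\tau_i(k)=\alpha_i(1,k)-\alpha_i(0,k)$. Assumption 5 permits arbitrary selection on levels and on gains. It holds in Example 2, and whenever $G_i$ does not depend on $s$.

# 3 Identification

## 3.1 The Selection Game

**Definition 1.** Unit $i$ is a *broker* if it has two neighbors that lie in different components of $\mathbf A_{N_i}$ and have no common neighbor other than $i$. Let $\mathcal B$ be the set of brokers together with the units of degree one.

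The name follows Burt (1992). A broker's circles may be cliques, so the definition permits clustering. It is nonetheless demanding in networks whose circles overlap heavily, such as random geometric graphs.

**Theorem 1.** Under Assumptions 1 and 2, if a component of $\mathbf A$ contains at least three members of $\mathcal B$, then $f_i$ is identified from the law of $\mathbf D$ for every $i\in\mathcal B$ in that component.

The proof is built on the weights

$$W_i=\frac{1-D_i}{z_i(S_i(\mathbf D))},\qquad W_R=\prod_{i\in R}W_i.$$

Although $S_i(\mathbf D)$ is endogenous, weighting by $W_R$ exactly reproduces the experiment that bars $R$ from adopting (Lemma 1). An odds ratio between two of a broker's circles determines $z_i(s)$ up to a factor $\lambda_ie^{\theta_is}$. The scalar $\theta_i$ expresses the reflection problem: a rival structure can make $i$ more responsive to others if it makes them less responsive to $i$. Using the weights, we show that such a trade must occur between every pair of members of $\mathcal B$ in the component. Three units cannot all trade in this way.

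## 3.2 Unrestricted Spillovers

Let $e_i=Y_i-\beta_i\bar Y_i$.

**Theorem 2.** Suppose Assumptions 1–3 hold and $i$ belongs to a component with at least three units.

(a) $\beta_i$ is identified.

(b) If $i\notin R$ and Theorem 1 applies to every member of $R$, then (3) is identified and equals $\mathbf E[(1-W_R)e_i]$.

Here every unit's treatment may enter every outcome equation.

## 3.3 Treatment and Spillover Effects

An untreated unit with $s$ treated neighbors is a random draw from those with $K_i>s$. A treated unit with $s$ treated neighbors is a mixture of the types $K_i\le s$, since it may have led some of its neighbors and followed others. The treatments of friends of friends change the mixing weights while leaving $s$ fixed. Theorem 1 makes those weights known.

Let $F_T$ be the event that all of $T$ adopts when all other units are barred. Write $\omega(T)=\mathbf P(F_T)$ and, for a given $i\in T$, $\omega_k(T)=\mathbf P(F_T\mid K_i=k)$. Let $\Omega_i(s)$ be the matrix with entries $\omega_k(T)$. Its columns are indexed by $k=0,\dots,s$, and its rows by the sets

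$$T\subseteq\mathcal B\cap\mathcal N(i,2)\quad\text{with}\quad i\in T,\quad S_i(T)=s.$$

**Definition 2.** Unit $i$ is *regular* if $n_i\ge1$ and $\Omega_i(s)$ has rank $s+1$ for every $0\le s\le n_i$.

**Theorem 3.** Suppose Assumptions 1–4 hold and $i$ is regular.

(a) $\mu_i(1,s,k)$ is identified for all $0\le k\le s\le n_i$.

(b) If Assumption 5 also holds, then $\gamma_i(s)$ is identified for $0\le s\le n_i$, and $\tau_i(k)$ is identified for $1\le k\le n_i$.

Part (a) gives the spillover effects $\mu_i(1,s,k)-\mu_i(1,s',k)$ for $k\le\min\{s,s'\}$. It also makes unconfoundedness testable, since $\varepsilon_i\perp\nu_i$ implies that $\mu_i(1,s,k)$ is constant in $k$.

In Example 2, Theorems 2 and 3 identify $(\beta_i,g_i,\tau_i)$ at every regular unit. If the coefficients are common to all units, one regular unit identifies the effect of any change in the treatment vector on all outcomes.

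The next result gives primitive conditions for regularity.

**Proposition 1.** Suppose Assumptions 1 and 2 hold and $n_i\ge1$.

(a) Unit $i$ is regular if $\mathbf A_{\mathcal N(i,3)}$ is a tree and every $l\in N_i$ satisfies $n_l\ge2$ and $q_l(0)q_l(2)\ne q_l(1)^2$.

(b) Suppose each $l\in N_i$ has a neighbor $m_l\notin\mathcal N(i,1)$ whose only neighbor in $N_i$ is $l$. Suppose also that $i$ and all the units $l$ and $m_l$ belong to $\mathcal B$. Then $i$ is regular for Lebesgue-almost every choice of the threshold distributions.

The inequality in (a) holds for all probit and logit versions of Example 1, because their distribution functions are strictly log-concave. For these models on an Erdős–Rényi network with fixed mean degree $\lambda$, part (a) covers a limiting fraction $\exp(-\lambda e^{-\lambda})-e^{-\lambda}$ of the units. This is 96 percent at $\lambda=5$.

We next record what cannot be learned.

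**Proposition 2.** (a) Under Assumptions 1 and 2, if $\mathbf A$ is a single link or a triangle, then $(f_i)_{i=1}^n$ is not identified at almost every value.

(b) Under Assumptions 1–4 alone, no contrast $\mu_i(1,s,k)-\mu_i(0,s,k)$ is identified.

(c) Under Assumptions 1–5, neither $\tau_i(0)$ nor $\tau_i(n_i+1)$ is identified.

Thus "three" cannot be replaced by "two" in Theorem 1, and some condition on the network is needed. Own-treatment effects require a restriction such as Assumption 5, under which Theorem 3(b) recovers all the effects $\tau_i(k)$ that can be recovered.

The construction in (c) also shows that peer effects in selection are essential. Suppose $D_i$ depends only on $(\nu_i,\mathbf X,\mathbf A)$, as in a game of incomplete information. Then every unit is an always-taker or a never-taker, and no treatment effect is identified.

# 4 Estimation from a Single Network

One network does not reveal the full law of $(\mathbf Y,\mathbf D)$, but local moments suffice. Let $L_i$ be the vector of variables

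$$\mathbf 1\{\mathbf D_{\mathcal N(i,6)}=\mathbf d\}\,V,\qquad V\in\{1,\ Y_a,\ Y_aY_b\},$$

over all $\mathbf d$ and all $a,b\in\mathcal N(i,3)$. Like a propensity score, $\Lambda_i=\mathbf E[L_i]$ is a regression function of network position.

**Assumption 6** (Bounds). For known constants $\Delta\ge2$ and $\kappa>0$ that do not depend on $n$, and all $i$ and $k$, we have $n_i\le\Delta$, $f_i(k)\ge\kappa$, $\sigma_i^2\ge\kappa$, $\beta_i\le1-\kappa$, and $|G_i|\le1/\kappa$.

Let $\mathcal M_n$ be a set of at least $\kappa n$ regular units for which every $\Omega_i(s)$ has least singular value at least $\kappa$. The target is $\vartheta_i=(f_i,\beta_i,\gamma_i,\tau_i(1),\dots,\tau_i(n_i))$.

Fix finitely many structures satisfying Assumptions 1–6 whose values of $\Lambda_i$ come within $1/n$ of every value attainable under those assumptions. Given a first-stage estimate $\hat\Lambda_i$, let $\hat\vartheta_i$ be the parameter of the structure whose value is closest to it.

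For a concrete first stage, we match on rooted neighborhoods, as in Auerbach et al. (2021). Find all $j$ whose rooted, covariate-labeled $(r+6)$-neighborhood is isomorphic to that of $i$. Align the coordinates of each $L_j$ by a fixed isomorphism, and average. The next condition combines versions of approximate neighborhood interference (Leung, 2022) and permutation invariance (Leung and Loupos, 2024).

**Assumption 7** (Locality). Covariates take values in a fixed finite set, and the $\xi_i$ are identically distributed. There is a sequence $\rho(r)\to0$ such that, for all $n$ and $r$, some function $\Psi$ that is invariant to relabeling units and has values in $\{0,1\}\times[-\kappa^{-2},\kappa^{-2}]$ satisfies

$$\max_a\mathbf E\big\|(D_a,Y_a)-\Psi(a,\mathbf X_{\mathcal N(a,r)},\mathbf A_{\mathcal N(a,r)},\boldsymbol\xi_{\mathcal N(a,r)})\big\|\le\rho(r).$$

**Theorem 4.** Suppose Assumptions 1–6 hold.

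(a) There is $C=C(\Delta,\kappa)$ such that, for any first stage and all $i\in\mathcal M_n$,

$$\|\hat\vartheta_i-\vartheta_i\|\le C\big(\|\hat\Lambda_i-\Lambda_i\|+1/n\big)^{1/2}.$$

If $\min_a\beta_a\ge\kappa$, the exponent $1/2$ can be replaced by $1$.

(b) If Assumption 7 also holds and the matching radius $r=r_n$ diverges slowly enough, then

$$|\mathcal M_n|^{-1}\sum_{i\in\mathcal M_n}\mathbf E\|\hat\vartheta_i-\vartheta_i\|\to0.$$

The constant in (a) does not depend on the size of the network. The estimator is meant to show that one network suffices. We do not claim a parametric rate or computational efficiency.

# 5 Correlated Unobservables

The preceding results use Assumption 1. A weaker conclusion holds when nearby units share unobserved traits, provided outcomes have no interference.

**Assumption 8** (Local Dependence). The variables $\nu_a,\zeta_a$, for $a\in\mathcal N_n$, are independent and uniform on $(0,1)$. For some integer $r\ge0$, each $K_a$ is a nonincreasing function of $(\nu_a,\boldsymbol\zeta_{\mathcal N(a,r)})$, and $\mathbf P(K_a=k\mid\boldsymbol\zeta)\ge\kappa>0$ for all $k$ and $\boldsymbol\zeta$. The outcome is $Y_i=Y_i(D_i)$, where $(Y_i(0),Y_i(1))\in[0,1]^2$ is any function of $(\boldsymbol\nu,\boldsymbol\zeta)_{\mathcal N(i,r)}$ and independent noise.

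**Theorem 5.** Suppose Assumption 8 holds and $\mathbf D$ is the least equilibrium for these thresholds. Let $j$ be joined to $i$ by a path of length $\ell$, none of whose links lies on a cycle. Suppose $Q=\kappa^{4r+4}(\ell-2r-1)>1$. Then there is a random weight $w\ge0$ with $\mathbf E[w]>0$, determined by the selection model alone, such that

$$\left|\frac{\mathrm{Cov}(Y_i,D_j)}{\mathrm{Cov}(D_i,D_j)}-\frac{\mathbf E[w\,(Y_i(1)-Y_i(0))]}{\mathbf E[w]}\right|\le\frac2{Q-1}.$$

In general $D_j$ is not a valid instrument at any distance, because shocks near $i$ can travel to $j$. However, each of the roughly $\ell$ units in between also moves both treatments. These exogenous contributions dominate as $\ell$ grows. The instrument becomes weak at the same time, so the theorem concerns identification in the limit.

# 6 Conclusion

When take-up is the least equilibrium of a threshold game with independent, full-support shocks, dependence among treatments reveals the brokers' selection rules. Under the outcome and rank conditions above, this identifies causal effects despite selection on unobservables and unrestricted network confounding. We have not characterized every network on which the game is identified. Other equilibrium selection rules and a distribution theory for estimators also remain open.

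# A Supporting Lemmas

Both lemmas use Assumptions 1 and 2. The least equilibrium is the limit of best responses iterated from $\mathbf 0$. Hence $\mathbf D^R$ depends only on thresholds outside $R$ and decreases as $R$ grows.

**Lemma 1.** For every $R$,

$$\{\mathbf D_R=\mathbf 0\}=\bigcap_{a\in R}\{K_a>S_a(\mathbf D^R)\},\tag{4}$$

and $\mathbf D=\mathbf D^R$ on this event. Moreover, whenever the right side is absolutely integrable,

$$\mathbf E[W_R\,\phi(\mathbf D,\boldsymbol\xi_{-R})]=\mathbf E[\phi(\mathbf D^R,\boldsymbol\xi_{-R})].\tag{5}$$

*Proof.* If $\mathbf D_R=\mathbf 0$, the increasing best-response iterates never activate a unit in $R$, so barring $R$ changes nothing. Then $\mathbf D=\mathbf D^R$, and (1) gives the inequalities in (4). Conversely, those inequalities make $\mathbf D^R$ a solution of (1), so $\mathbf D\le\mathbf D^R$ and $\mathbf D_R=\mathbf 0$. It follows that

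$$W_R\,\phi(\mathbf D,\boldsymbol\xi_{-R})=\phi(\mathbf D^R,\boldsymbol\xi_{-R})\prod_{a\in R}\frac{\mathbf 1\{K_a>S_a(\mathbf D^R)\}}{z_a(S_a(\mathbf D^R))}.$$

Given $\boldsymbol\xi_{-R}$, the factors in the product are independent with mean one. ∎

Fix $i$. For $T\subseteq\mathcal N(i,2)$, let $E_T$ be the observable event that the set of adopters in $\mathcal N(i,4)$ is exactly $T$.

**Lemma 2.** There is an event $H$ of positive probability, not depending on $T$ and determined by thresholds outside $\mathcal N(i,3)$, such that

$$E_T=H\cap F_T\cap\bigcap_{a\in\mathcal N(i,3)\setminus T}\{K_a>S_a(T)\}.\tag{6}$$

The events on the right depend on disjoint sets of units, so

$$\mathbf P(E_T)=\mathbf P(H)\,\omega(T)\prod_{a\in\mathcal N(i,3)\setminus T}z_a(S_a(T))>0.\tag{7}$$

*Proof.* Apply (4) with $R=\mathcal N(i,4)\setminus T$, and let $O=\mathcal N_n\setminus\mathcal N(i,4)$. No link joins $T$ to $O$. Thus $\{\mathbf D^R_T=\mathbf 1\}=F_T$, and $\mathbf D^R_O$ is a function of $\mathbf K_O$ that does not involve $T$.

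A unit $a\in\mathcal N(i,3)$ has no neighbor in $O$, so $S_a(\mathbf D^R)=S_a(T)$ on $F_T$. A unit at distance four from $i$ has no neighbor in $T$. Let $H$ be the event that the inequalities in (4) hold for the units at distance four. It occurs whenever they are all never-takers. Finally, $\omega(T)\ge\prod_{a\in T}f_a(0)>0$. ∎

# B Proofs of Main Results

Tildes refer to a second structure satisfying the same assumptions.

**Proof of Theorem 1.** Suppose the two structures generate the same law of $\mathbf D$. Let $h_i(s)=z_i(s)/\tilde z_i(s)$ for $0\le s\le n_i$.

*Step 1: $h_i(s)=\lambda_ie^{\theta_is}$ for each $i\in\mathcal B$, with $\lambda_i>0$.* This is immediate if $n_i=1$. Otherwise let $j,m$ be the neighbors in Definition 1, and take $T\subseteq N_i\setminus\{j,m\}$ with $|T|=s$. We claim that

$$\frac{\mathbf P(E_{T\cup\{j,m\}})\,\mathbf P(E_T)}{\mathbf P(E_{T\cup\{j\}})\,\mathbf P(E_{T\cup\{m\}})}=\frac{z_i(s+2)\,z_i(s)}{z_i(s+1)^2}.\tag{8}$$

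A factor of (7) cancels from this ratio unless it depends on the membership of both $j$ and $m$. The probability $\omega$ of a subset of $N_i$ factors over the components of $\mathbf A_{N_i}$. Since $j$ and $m$ lie in different components, $\omega$ cancels. For $a\ne i$, the presence and value of the factor indexed by $a$ depend only on membership within $\mathcal N(a,1)$, which does not contain both $j$ and $m$. Only the factor indexed by $i$ remains, which proves (8).

The same identity holds for $\tilde z_i$. As $s$ ranges over $0,\dots,n_i-2$, all second differences of $\log h_i$ vanish.

*Step 2: monotonicity.* For distinct $a,b$ in one component,

$$S_a(\mathbf D^{\{a,b\}})\le S_a(\mathbf D^{\{a\}}),\quad\text{strictly with positive probability.}\tag{9}$$

The weak inequality holds because $\mathbf D^R$ decreases in $R$. For strictness, take a shortest path $b=v_0,\dots,v_p=a$. With positive probability, $K_b=0$, all interior units have threshold one, and all their off-path neighbors are never-takers. Then $v_{p-1}$ adopts in $\mathbf D^{\{a\}}$ but not in $\mathbf D^{\{a,b\}}$.

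*Step 3: opposite signs.* Let $a,b\in\mathcal B$ be distinct units in the component. Both $W_a$ and $\tilde W_a=W_ah_a(S_a(\mathbf D))$ are functions of $\mathbf D$. Each has mean one under its own structure by (5), and hence under the common law. We evaluate $\mathbf E[\tilde W_aW_b]$ twice. Applying (5) in the first structure gives

$$\mathbf E[\tilde W_aW_b]-\mathbf E[\tilde W_a]=\mathbf E\Big[h_a\big(S_a(\mathbf D^{\{a,b\}})\big)-h_a\big(S_a(\mathbf D^{\{a\}})\big)\Big].\tag{10}$$

Applying it in the second gives

$$\tilde{\mathbf E}[\tilde W_aW_b]-\tilde{\mathbf E}[W_b]=\tilde{\mathbf E}\left[\frac1{h_b(S_b(\mathbf D^{\{a,b\}}))}-\frac1{h_b(S_b(\mathbf D^{\{b\}}))}\right].\tag{11}$$

The left sides are equal. By Steps 1 and 2, the right side of (10) has the sign of $-\theta_a$, and that of (11) has the sign of $\theta_b$. Thus $\operatorname{sgn}\theta_a=-\operatorname{sgn}\theta_b$, where $\operatorname{sgn}0=0$.

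With a third unit $c\in\mathcal B$ in the component,

$$\operatorname{sgn}\theta_a=-\operatorname{sgn}\theta_b=\operatorname{sgn}\theta_c=-\operatorname{sgn}\theta_a.$$

Hence $\theta_a=0$. Then $1=\mathbf E[\tilde W_a]=\lambda_a$, so $z_a=\tilde z_a$. ∎

**Proof of Theorem 2.** (a) Condition on the event $\{\mathbf D=\mathbf 0\}=\bigcap_a\{K_a>0\}$. The residuals $e_a=G_a(\mathbf 0,\varepsilon_a)$ are then independent with variances $\sigma_a^2$. With $\mathbf B=\operatorname{diag}(\beta_a)$, we have $\bar{\mathbf Y}=\mathbf M\mathbf e$, where

$$\mathbf M=\bar{\mathbf A}(\mathbf I-\mathbf B\bar{\mathbf A})^{-1}\ge\bar{\mathbf A}+\bar{\mathbf A}\mathbf B\bar{\mathbf A}\quad\text{entrywise.}$$

Let $u_a=\beta_a-\tilde\beta_a$, so that $\tilde e_a=e_a+u_a\bar Y_a$. For $a\ne b$, the conditional covariance of $\tilde e_a$ and $e_b$ equals $u_aM_{ab}\sigma_b^2$ in the first structure and $-u_b\tilde M_{ba}\tilde\sigma_a^2$ in the second. Hence

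$$u_aM_{ab}\sigma_b^2+u_b\tilde M_{ba}\tilde\sigma_a^2=0.\tag{12}$$

Choose three distinct units $a,b,c$, one of which is $i$, with $b$ linked to both others. For linked pairs, both coefficients in (12) are positive. So $u_a=-c_1u_b$ and $u_c=-c_2u_b$ for some $c_1,c_2>0$. Equation (12) for the pair $(a,c)$ becomes

$$u_b\big(c_1M_{ac}\sigma_c^2+c_2\tilde M_{ca}\tilde\sigma_a^2\big)=0.\tag{13}$$

Now $M_{ac}\ge\beta_b/(n_an_b)$ and $\tilde M_{ca}\ge\tilde\beta_b/(n_cn_b)$. The term in parentheses is therefore at least a positive multiple of $\beta_b+\tilde\beta_b\ge|u_b|$. Hence $u_a=u_b=u_c=0$.

(b) Since $i\notin R$, (5) gives $\mathbf E[W_Re_i]=\mathbf E[G_i(\mathbf D^R,\varepsilon_i)]$. By Theorem 1 and part (a), $W_R$ and $e_i$ are known functions of the data. ∎

**Proof of Theorem 3.** Since $\Omega_i(1)$ has at least two rows, $\mathcal B\cap\mathcal N(i,2)$ contains $i$ and at least two other units. Theorem 1 identifies the threshold distributions on this set, and therefore $\Omega_i(s)$ and $\omega(T)$ for each of its rows. Theorem 2(a) makes $e_i$ observable.

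(a) Let $T$ index a row of $\Omega_i(s)$. On $E_T$ we have $e_i=G_i(1,s,\varepsilon_i)$. In (6), only $F_T$ involves $\xi_i$. It does so through $K_i$, and it requires $K_i\le s$. Thus

$$\omega(T)\,\mathbf E[e_i\mid E_T]=\sum_{k=0}^s\omega_k(T)\,f_i(k)\,\mu_i(1,s,k).\tag{14}$$

Regularity and $f_i(k)>0$ give a unique solution.

(b) Part (a) identifies $\gamma_i(s)=\mu_i(1,s,0)-\mu_i(1,0,0)$. It then identifies $\alpha_i(1,k)=\mu_i(1,k,k)-\gamma_i(k)$ for $k\le n_i$. By Lemma 1,

$$\{D_i=0,\ S_i(\mathbf D)=s\}=\{K_i>s\}\cap\{S_i(\mathbf D^{\{i\}})=s\}.$$

The last event has positive probability and is independent of $\xi_i$. Hence

$$v(s):=z_i(s)\big(\mathbf E[e_i\mid D_i=0,\ S_i(\mathbf D)=s]-\gamma_i(s)\big)=\sum_{k>s}f_i(k)\,\alpha_i(0,k).\tag{15}$$

Therefore $\alpha_i(0,k)=(v(k-1)-v(k))/f_i(k)$ for $1\le k\le n_i$. ∎

**Proof of Proposition 1.** Fix $s$ and a set $J=\{l_1,\dots,l_s\}\subseteq N_i$.

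(a) Every unit of $\mathcal N(i,2)$ belongs to $\mathcal B$. Indeed, if its degree is at least two, Definition 1 holds with one of its neighbors in $\mathcal N(i,1)$ and any other neighbor.

For each $l\in J$, choose a neighbor $m_l\ne i$. Consider the $2^s$ sets $T$ consisting of $i$ and, for each $l\in J$, a leg that is either $\{l\}$ or $\{l,m_l\}$. In the game on $T$, let $x_l$ be the probability that the whole leg adopts without $i$. Let $y_l$ be the probability that $l$ does not adopt without $i$, but the whole leg adopts once $i$ does. Then

$$\omega_k(T)=\sum_{I\subseteq J,\ |I|\ge k}\ \prod_{l\in I}x_l\prod_{l\in J\setminus I}y_l.$$

Writing $m=m_l$, the two possible values of $(x_l,y_l)$ are

$$\big(f_l(0),\,f_l(1)\big)\quad\text{and}\quad f_m(0)\big(q_l(1),\,f_l(2)\big)+f_m(1)\big(f_l(0),\,f_l(1)\big).$$

Their determinant is $f_m(0)[q_l(0)q_l(2)-q_l(1)^2]\ne0$. The $2^s\times2^s$ matrix of the products above, indexed by $(T,I)$, is thus a Kronecker product of invertible matrices. If $\sum_kc_k\omega_k(T)=0$ for all these $T$, it follows that $\sum_{k\le|I|}c_k=0$ for every $I$. Hence every $c_k$ is zero.

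(b) Let $T_p=\{i\}\cup J\cup\{m_{l_1},\dots,m_{l_p}\}$ for $p=0,\dots,s$. The determinant of $(\omega_k(T_p))_{p,k}$ is a polynomial in the threshold probabilities. It suffices to find one point, possibly on the boundary, at which it is nonzero.

Give each $m_l$ threshold zero, and give $l_t$ threshold $1+|\{u<t:A_{l_ul_t}=1\}|$. In the game on $T_p$, the members of $J$ that adopt without $i$ are exactly $l_1,\dots,l_p$. If $i$ adopts, the rest follow in order. Thus $\omega_k(T_p)=\mathbf 1\{k\le p\}$, and the determinant is one. ∎

**Proof of Proposition 2.** (a) The law of $\mathbf D$ is a polynomial function of the threshold probabilities. It maps four dimensions into three for a link, and nine into seven for a triangle. Off a null set its rank is locally constant, so the rank theorem gives fibers of positive dimension.

(b) Include $K_i$ in $\varepsilon_i$, and add $c\,\mathbf 1\{d\ne\mathbf 1\{s\ge K_i\}\}$ to $G_i(d,s,\varepsilon_i)$. The data and Assumptions 1–4 are unaffected, while each contrast changes by $\pm c$.

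(c) Add $c\,\mathbf 1\{d=0,K_i=0\}$ or $c\,\mathbf 1\{d=1,K_i=n_i+1\}$ instead. This also preserves Assumption 5. ∎

**Proof of Theorem 4.** (a) Let tildes refer to the fitted structure, and put $\delta=\|\tilde\Lambda_i-\Lambda_i\|$. Then $\delta\le2\|\hat\Lambda_i-\Lambda_i\|+1/n$.

All constants below depend only on $(\Delta,\kappa)$. We have $|Y_a|\le\kappa^{-2}$, so $\delta\le C$. Every configuration of $\mathbf D_{\mathcal N(i,6)}$ has probability at least $1/C$ in both structures. So the local conditional moments used below differ between the structures by $O(\delta)$.

*Thresholds.* For $a\in\mathcal B\cap\mathcal N(i,2)$, (8) shows that the second differences of $\log h_a$ are $O(\delta)$. Thus $h_a(s)=\lambda_ae^{\theta_as}+O(\delta)$, where $\lambda_a=h_a(0)$ and $e^{\theta_a}=h_a(1)/h_a(0)$ lie in $[1/C,C]$.

Two such units $a,b$ are within distance four of each other, so (9) is strict with probability at least $1/C$. The left sides of (10) and (11) differ by $O(\delta)$. Therefore $|c\theta_a+c'\theta_b|\le C\delta$ for some $c,c'\in[1/C,C]$.

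Among three units, two satisfy $\theta_a\theta_b\ge0$, so both of these are $O(\delta)$. The pairwise bound then extends this to all the others. Since $\mathbf E[\tilde W_a]=1+O(\delta)$, we also have $\lambda_a=1+O(\delta)$. Hence $\|f_a-\tilde f_a\|\le C\delta$.

*Outcome peer effects.* Condition on $E_\emptyset$ in place of $\{\mathbf D=\mathbf 0\}$. On this event $\mathbf D=\mathbf D^{\mathcal N(i,4)}$. By (6) and Assumption 4, each $e_a$ with $a\in\mathcal N(i,2)$ has conditional variance $\sigma_a^2$ and is conditionally independent of the other residuals.

Thus (12) holds up to $O(\delta)$ for the three units chosen there. The entries of $\mathbf M$ and $\tilde{\mathbf M}$ are at most $1/\kappa$, and $c_1,c_2\in[1/C,C]$. So (13) also holds up to $O(\delta)$, which gives $|u_b|(\beta_b+\tilde\beta_b)\le C\delta$. Therefore $|u_i|\le C\delta^{1/2}$, and $|u_i|\le C\delta$ if $\beta_b\ge\kappa$.

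*Effects.* Across the two structures, the left sides of (14) differ by $O(\delta+|u_i|)$ and the coefficients differ by $O(\delta)$. The solutions are bounded. The singular value bound therefore gives $\mu_i(1,s,k)-\tilde\mu_i(1,s,k)=O(\delta+|u_i|)$ for $k\le s$. The formulas in the proof of Theorem 3(b) carry this bound to $\gamma_i$ and $\tau_i$.

(b) Replace each $(D_a,Y_a)$ in $L_j$ by its approximation $\Psi$. This changes $L_j$ by at most $C\rho(r)$ in expected norm. The resulting vectors have the same mean for matched units, and they are independent for units more than $2r+12$ apart.

For a matching class of size $N$, the expected error is thus at most $C\rho(r)+C(\Delta^{2r+13}/N)^{1/2}$. The number of classes is at most some $J_r$ that does not depend on $n$. By the Cauchy–Schwarz inequality,

$$\frac1n\sum_i\mathbf E\|\hat\Lambda_i-\Lambda_i\|\le C\rho(r)+C\big(J_r\Delta^{2r+13}/n\big)^{1/2}.$$

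This tends to zero if $r_n\to\infty$ slowly enough. Part (a), Jensen's inequality, and $|\mathcal M_n|\ge\kappa n$ complete the proof. ∎

**Proof of Theorem 5.** Write the path as $i=v_0,\dots,v_\ell=j$. After deleting its links, let $\eta_t$ collect the variables $(\nu_a,\zeta_a)$ in the component containing $v_t$. Include the outcome noise in $\eta_0$.

*Reduction to the path.* Let $s_t$ be the number of neighbors of $v_t$ that adopt when the whole path is barred, and put $U_t=K_{v_t}-s_t$. At most $s_t$ off-path neighbors adopt before $v_t$ does, and at least $s_t$ eventually adopt. So $(D_{v_t})_t$ is the least equilibrium on the path with thresholds $U_t$. Each $U_t$ depends only on $\eta_{t-r},\dots,\eta_{t+r}$.

Call $t$ *open* if $U_t=1$. The variable $\nu_{v_t}$ enters no other $U_u$. Given all other variables, it opens $t$ with probability at least $\kappa$. Let $O(a,b)$ be the event that every $t\in[a,b]$ is open, and let $\pi=\mathbf P(O(2r+1,\ell-1))>0$.

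*The endogenous part.* Let $\mathcal G=\sigma(\eta_0,\dots,\eta_r)$, $\mathcal F=\sigma(\eta_{r+1},\dots,\eta_\ell)$, and $Z=\mathbf E[D_j\mid\mathcal F]$. If $U_t\le0$, then $v_t$ adopts regardless of its neighbors on the path. If $U_t\ge2$, then $v_t$ cannot adopt before $v_{t+1}$. Outside $O(2r+1,\ell-1)$, the treatment $D_j$ is therefore determined by $U_{2r+1},\dots,U_\ell$, which are $\mathcal F$-measurable. Hence $\mathbf E|D_j-Z|\le\pi$.

Put $w=\mathrm{Cov}(D_i,Z\mid\mathcal G)$. Bounded nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960), so $w\ge0$. The potential outcomes are $\mathcal G$-measurable and $Z$ is independent of $\mathcal G$. Thus

$$\big|\mathrm{Cov}(Y_i,D_j)-\mathbf E[w(Y_i(1)-Y_i(0))]\big|\le\pi,\qquad\big|\mathrm{Cov}(D_i,D_j)-\mathbf E[w]\big|\le\pi.\tag{16}$$

*The exogenous part.* Reveal the variables generating $\mathcal F$ one at a time, in increasing order of $t$. Then $\mathbf E[w]=\mathrm{Cov}(\mathbf E[D_i\mid\mathcal F],Z)$ is the sum of the expected products of the two martingales' increments. Every term is nonnegative by monotonicity.

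Consider the term for $\nu_{v_t}$, where $2r+1\le t\le\ell-1$, and let $\mathcal H$ be the information revealed before it. Unit $v_t$ is an always-taker if $\nu_{v_t}>1-\kappa$ and a never-taker if $\nu_{v_t}<\kappa$. Switching between these cases changes $D_i$ on $O(0,t-1)$ and changes $D_j$ on $O(t+1,\ell)$. A covariance is half the expected product of the differences between two independent draws. So the term is at least

$$\kappa^2\,\mathbf E\big[\mathbf P(O(0,t-1)\mid\mathcal H)\,\mathbf P(O(t+1,\ell)\mid\mathcal H)\big].$$

The event $O(t+2r+1,\ell-1)$ is independent of $\mathcal H$. Opening at most $2r+1$ further sites on each side gives the lower bound

$$\kappa^{4r+4}\,\mathbf P(O(2r+1,t-1))\,\mathbf P(O(t+2r+1,\ell-1)).$$

These two events are independent, and their intersection contains $O(2r+1,\ell-1)$. The term is therefore at least $\kappa^{4r+4}\pi$. Summing over $t$ gives $\mathbf E[w]\ge Q\pi$. By (16), the difference in the theorem is at most $2\pi/(\mathbf E[w]-\pi)\le2/(Q-1)$. ∎
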